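\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{procedure}{Procedure}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\net}{\Sigma_{12}^{\mathcal D}}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Short Proof of Dissipativity for Networks Coupled by a Dynamic Scattering Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

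\begin{document}
\maketitle

\begin{abstract}
A theorem of Polushin on modular design of dissipative networks is revisited. It concerns two dissipative networks whose quadratic supply rates satisfy liveness and realizability conditions, and states that every controller produced by a certain scattering-based procedure couples them into a dissipative network with an explicit supply rate. A short self-contained proof is given, with the same hypotheses, controllers, storage function and supply rate. It consists of a sign test for symmetric block matrices and one chain of estimates. The same test shows that the interconnection inherits liveness and realizability, so the Schur complement and inertia calculations of the original argument are not needed. A step in the original treatment of partially available inputs and outputs is also repaired.
\end{abstract}

\section{Introduction}

The analysis of a network by adding the storage functions of its components goes back to Willems~\cite{W72} and to Moylan and Hill~\cite{MH}; a recent extension for linear behaviors can be found in~\cite{RvW}. The method requires the supply rates of the components to fit together. When they do not, they can be reshaped by scattering transformations, which were applied to passive systems by Anderson and Spong~\cite{AS} and to more general quadratic supply rates by Usova, Polushin and Patel~\cite{UPP18,UPP19}. Polushin developed this into a modular design method~\cite{P26a}, and then constructed in~\cite{P} a family of dynamic controllers for which the interconnection again satisfies the assumptions made on its parts. The central result, \cite[Theorem~1]{P}, gives the supply rate of that interconnection.

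This paper gives a simpler proof of the theorem and of the three corollaries drawn from it, under the assumptions of~\cite{P} and for every controller in the family. The only earlier proof known to us is the one in~\cite{P}, and ours differs from it in two respects.

The first concerns linear algebra. Both the construction of the controller and the inheritance of the assumptions require one to count the negative eigenvalues of a matrix and to invert a block of its eigenvector matrix. In~\cite{P} this takes four arguments: two Schur complement calculations with Sylvester's law of inertia, a projection argument, and a spectral expansion. Here the count and the invertibility are obtained together from the signs of two diagonal blocks (Lemma~\ref{sign}). The second concerns the supply rate. Instead of being assembled block by block, it is written as a difference of two quadratic forms. One is the weighted supply of the subsystems, and the other is diagonal in the scattering variables, where the design inequalities bound it directly. In addition, one supply matrix is found whose principal submatrices serve for all selections of inputs and outputs, the unused inputs being set to zero. This accounts for a cross term omitted in the proof of \cite[Corollary~4]{P}.

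The controller, its energy identity and the storage function are Polushin's. Lemma~\ref{sign} is not new as a statement about matrices. It is a finite-dimensional case of results on graph subspaces originating with Davis and Kahan~\cite{DK}; see Kostrykin, Makarov and Motovilov \cite[Theorem~2.2]{KMM}, whose proof uses the same orthogonality test, and \cite[Proposition~2.1]{VV} for nonsingularity. Each of its two sign conditions is also used separately in~\cite{P}, after the eigenvalues have been counted by other means. The lemma is proved here from the spectral theorem, and no result of these papers is assumed.

Sections~\ref{diss} and~\ref{prob} fix the terminology and the problem. Section~\ref{design} recalls the controller and shows that it is well defined. The theorem and its consequences are proved in Section~\ref{main}, followed by an example in Section~\ref{ex} and conclusions in Section~\ref{concl}. The Appendix contains the proof of the lemma.

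\section{Dissipative Systems}\label{diss}

We write $(a,b)$ for the column obtained by stacking $a$ and $b$, and $M[z]:=z^TMz$. Vector norms are Euclidean and matrix norms are the induced ones. As in the behavioral setting of~\cite{W07,P}, a system is specified by its set of trajectories $(\eta,y,\cV)$. These are continuous functions on $[0,\infty)$, where $\eta$ is the input, $y$ is the output, and $\cV\ge0$ is the storage.

\begin{definition}
A system is \emph{dissipative} with supply rate $s$ if each of its trajectories satisfies
\[
\cV(t_1)-\cV(t_0)\le\int_{t_0}^{t_1}s(\eta(\tau),y(\tau))\,d\tau,\qquad 0\le t_0\le t_1.
\]
\end{definition}

An \emph{ordered eigenbasis} of a symmetric matrix $M$ is an orthogonal matrix $G$ such that $G^TMG$ is diagonal with nonincreasing diagonal entries.

\begin{definition}
A symmetric matrix $M$ acting on $\R^k\times\R^l$ is \emph{live} if it has exactly $l$ negative eigenvalues, counted with multiplicity. A live matrix is \emph{realizable} if the lower right $l\times l$ block of an ordered eigenbasis is invertible.
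\end{definition}

The choice of eigenbasis does not matter here, since its last $l$ columns always span the negative spectral subspace.

\section{Problem Statement and Assumptions}\label{prob}

For $i=1,2$, let $\Sigma_i$ have input $\eta_i\in\R^{m_i}$, output $y_i\in\R^{p_i}$ and storage $\cV_i$, where $m_i,p_i$ are arbitrary positive integers. Put $m:=m_1+m_2$, $p:=p_1+p_2$ and $n:=\max\{m,p\}$. The hypotheses are those of~\cite{P}.

\begin{assumption}\label{a1}
Each $\Sigma_i$ is dissipative with supply rate $s_i=W_i[(\eta_i,y_i)]$, where $W_i=W_i^T$.
\end{assumption}
\begin{assumption}\label{a2}
Each $W_i$ is live on $\R^{m_i}\times\R^{p_i}$.
\end{assumption}
\begin{assumption}\label{a3}
Each $W_i$ is realizable.
\end{assumption}

A controller $\mathcal D_s$ reads $y_1,y_2$ and produces signals $\omega_1,\omega_2$. The interconnection $\net$, its input $\chi$ and its output $\zeta$ are defined by
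\[
\eta_i=\chi_i+\omega_i,\qquad \chi:=(\chi_1,\chi_2),\qquad \zeta:=(\omega_1,y_1,\omega_2,y_2).
\]
Let $W:=\diag(W_1,W_2)$, and let $E$ be the isometric embedding $E\chi:=(\chi_1,0,\chi_2,0)$ into the space of $\zeta$. Then
\begin{equation}\label{sum}
s_1+s_2=W[\zeta+E\chi].
\end{equation}

\noindent{\bf Problem.} Find $\mathcal D_s$ for which $\net$ again satisfies Assumptions~\ref{a1}--\ref{a3} and has a finite $\mathcal L_2$-gain from $\chi$ to $\zeta$.

\medskip
As in~\cite{P}, the inequalities in question are asserted along all trajectories of the interconnection. Existence of a trajectory for a given input is a separate matter and is not addressed.

\section{Design of the Interconnection Controller $\mathcal D_s$}\label{design}

The controller of~\cite{P} consists of two scattering transformations and the linear block
\begin{equation}\label{ctrl}
\mathcal D:\qquad \dot x=Ax+B\bv,\qquad y=Cx+D\bv,\qquad \bu=\cW y,
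\end{equation}
where $x,y\in\R^n$, $\bu=(\bu_1,\bu_2)\in\R^m$ and $\bv=(\bv_1,\bv_2)\in\R^p$.

\subsection{Design of the scattering transformations}

Let $\mathbb S_i$ be an ordered eigenbasis of $W_i$ in which the first $m_i$ columns, and separately the last $p_i$ columns, have been permuted arbitrarily. By Assumption~\ref{a2},
\begin{equation}\label{orth}
\mathbb S_i^T\mathbb S_i=I,\qquad \mathbb S_i^TW_i\mathbb S_i=\diag(\Lambda_i^+,-\Lambda_i^-),
\end{equation}
with diagonal $\Lambda_i^+\succeq0$ and $\Lambda_i^-\succ0$. Put $\Lambda^\pm:=\diag(\Lambda_1^\pm,\Lambda_2^\pm)$. The block $\mathcal D$ is attached to the subsystems through
\begin{equation}\label{scat}
(\omega_i,y_i)=\mathbb S_i(\bu_i,\bv_i),\qquad i=1,2.
\end{equation}
By Assumption~\ref{a3}, the second block row of~\eqref{scat} can be solved for $\bv_i$. Thus~\eqref{scat} is equivalent to a linear map $(\bu_i,y_i)\mapsto(\omega_i,\bv_i)$, which is the map $\mathbb S_i^\sharp$ of~\cite{P}.

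\subsection{Design of $\mathcal D$: a technical result}

\begin{lemma}[Sign test]\label{sign}
Let $M=\begin{bmatrix}M_{11}&M_{21}^T\\ M_{21}&M_{22}\end{bmatrix}$ be a symmetric matrix on $\R^k\times\R^l$ with $M_{11}\succeq0$ and $M_{22}\prec0$. Then $M$ is live and realizable. It is also nonsingular if $M_{11}\succ0$ or if $M_{21}$ has full column rank.
\end{lemma}

The proof is in the Appendix.

\subsection{Design of $\mathcal D$: procedure}

The following is \cite[Procedure~1]{P} with its steps regrouped and all of its free choices kept.

\begin{procedure}\label{proc}\leavevmode
\begin{enumerate}
\item Choose $\delta,\theta>0$, a matrix $\cW\in\R^{m\times n}$ with nonnegative entries, and positive definite diagonal matrices $\Lambda_*^+,\Lambda_\bu,\Lambda_*^-$ of orders $p,m,n$, subject to
\begin{equation}\label{ineq}
\Lambda_*^+\preceq\theta\Lambda^--\delta I,\qquad
\Lambda_\bu\succeq\theta\Lambda^++\delta I,\qquad
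\Lambda_*^-\succeq\cW^T\Lambda_\bu\cW.
\end{equation}
\item Choose $B_0\in\R^{n\times p}$ of rank $p$, and $n\times n$ matrices $A_0$, $\cP=\cP^T\succ0$, $\cQ=\cQ^T\succ0$ with $A_0^T\cP+\cP A_0=-\cQ$. Set
\[
W_0:=\begin{bmatrix}0&B_0^T\cP\\ \cP B_0&-\cQ\end{bmatrix}.
\]
\item In an ordered eigenbasis of $W_0$, permute arbitrarily the first $p$ columns and, separately, the last $n$ columns. Multiply the columns by positive numbers so that the resulting matrix $\cG$ satisfies
\begin{equation}\label{cong}
\cG^TW_0\cG=\diag(\Lambda_*^+,-\Lambda_*^-).
\end{equation}
\item With $\cG$ partitioned in the same way as $W_0$, set
\begin{equation}\label{abcd}
C:=\cG_{22}^{-1},\quad D:=-C\cG_{21},\quad A:=A_0+B_0\cG_{12}C,\quad B:=B_0(\cG_{11}+\cG_{12}D).
\end{equation}
\end{enumerate}
\end{procedure}

All steps can be carried out. The inequalities~\eqref{ineq} are met by taking $\theta$, then $\Lambda_\bu$, then $\Lambda_*^-$ large, and Step~2 is possible because $n\ge p$. Since $\cP B_0$ has full column rank, Lemma~\ref{sign} shows that $W_0$ is nonsingular, live and realizable. Its first $p$ eigenvalues are therefore positive and its last $n$ negative, so the scaling in Step~3 exists. Permuting and scaling columns preserves invertibility of the lower right block, so $\cG_{22}$ is invertible.

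\section{Dissipativity Properties of $\net$}\label{main}

\begin{theorem}[{\cite[Theorem~1]{P}}]\label{thm}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\mathcal D_s$ be given by~\eqref{ctrl} and~\eqref{scat} with any parameters obtained from Procedure~\ref{proc}. Then $\net$ is dissipative with storage $\cV:=\theta(\cV_1+\cV_2)+\cP[x]$ and supply rate
\[
s_{12}:=W_{12}[(\chi,\zeta)],\qquad
W_{12}:=\begin{bmatrix}\theta E^TWE&\theta E^TW\\ \theta WE&-\delta I\end{bmatrix}.
\]
\end{theorem}

The matrices $E^TWE$ and $E^TW$ are those denoted by $W_\chi$ and $W_{cross}$ in~\cite{P}.

\begin{proof}
By the definition of $W_{12}$,
\begin{equation}\label{diff}
s_{12}=\theta W[\zeta+E\chi]-(\theta W+\delta I)[\zeta].
\end{equation}
Put $\xi:=\cG_{11}\bv+\cG_{12}y$. In view of~\eqref{abcd}, the first two equations in~\eqref{ctrl} give $\dot x=A_0x+B_0\xi$ and $(\xi,x)=\cG(\bv,y)$. Hence
\begin{align*}
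\frac{d}{dt}\cP[x]=W_0[(\xi,x)]
&=\Lambda_*^+[\bv]-\Lambda_*^-[y] &&\text{by \eqref{cong}}\\
&\le(\theta\Lambda^--\delta I)[\bv]-(\theta\Lambda^++\delta I)[\bu] &&\text{by \eqref{ineq} and $\bu=\cW y$}\\
&=-(\theta W+\delta I)[\zeta] &&\text{by \eqref{orth} and \eqref{scat}}\\
&=s_{12}-\theta(s_1+s_2) &&\text{by \eqref{sum} and \eqref{diff}.}
\end{align*}
Integrate, and add $\theta$ times the dissipation inequalities of $\Sigma_1$ and $\Sigma_2$.
\end{proof}

To derive the consequences, put $K:=\theta W/\delta$ and $\kappa:=\|K\|$. The first inequality in~\eqref{ineq} gives $\theta\Lambda^-\succ\delta I$, so
\begin{equation}\label{gap}
\text{every negative eigenvalue of $K$ is less than $-1$.}
\end{equation}
There are $p>0$ such eigenvalues, and thus $\kappa>1$. The next statement contains Corollaries~2 and~4 of~\cite{P}, the former being the case in which all components are retained.

\begin{corollary}\label{ports}
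Under the hypotheses of Theorem~\ref{thm}, let
\[
\hat W_{12}:=W_{12}+\diag(\delta\kappa^2I_m,0)
=\delta\begin{bmatrix}E^TKE+\kappa^2I&E^TK\\ KE&-I\end{bmatrix}.
\]
Retain any nonempty subvectors $\bar\chi$ of $\chi$ and $\bar\zeta$ of $\zeta$, and set the other inputs to zero. Then the corresponding principal submatrix $\bar W_{12}$ of $\hat W_{12}$ is nonsingular, live and realizable, and the interconnection is dissipative with storage $\cV$ and supply rate $\bar s_{12}:=\bar W_{12}[(\bar\chi,\bar\zeta)]$.
\end{corollary}

\begin{proof}
Since $E^TKE+\kappa^2I\succeq(\kappa^2-\kappa)I\succ0$, the diagonal blocks of $\hat W_{12}$ are positive definite and negative definite, respectively. The same holds for $\bar W_{12}$, so Lemma~\ref{sign} applies. Let $z$ be $\zeta$ with its retained components replaced by zeros. Then $\bar s_{12}=\hat W_{12}[(\chi,\zeta-z)]$ and $|\zeta|^2=|\zeta-z|^2+|z|^2$, whence
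\[
\bar s_{12}-s_{12}=\delta\bigl(\kappa^2|\chi|^2-2z^TKE\chi+|z|^2\bigr)\ge\delta\bigl(\kappa|\chi|-|z|\bigr)^2\ge0.
\]
Dissipativity now follows from Theorem~\ref{thm}.
\end{proof}

The gain estimate of \cite[Corollary~3]{P} follows by completing a square, as it does there and with the same constants.

\begin{corollary}\label{gain}
Under the hypotheses of Theorem~\ref{thm}, the matrix $\Upsilon_{12}:=E^T(2K+4K^2)E$ is positive semidefinite, and every trajectory satisfies
\[
\int_{t_0}^{t_1}|\zeta|^2\,d\tau\le\int_{t_0}^{t_1}\Upsilon_{12}[\chi]\,d\tau+\frac2\delta\,\cV(t_0),\qquad 0\le t_0\le t_1.
\]
\end{corollary}

\begin{proof}
Semidefiniteness follows from~\eqref{gap}. For the estimate, use Theorem~\ref{thm}, the bound $\cV(t_1)\ge0$, and the identity $(2/\delta)s_{12}=\Upsilon_{12}[\chi]-|\zeta|^2-|\zeta-2KE\chi|^2$.
\end{proof}

The two corollaries solve the problem of Section~\ref{prob}. The remarks below are not needed for this; they recover two further facts established in~\cite{P}.

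\begin{remark}
For the block $\mathcal D$ alone with $\bv=0$, the first line of the chain in the proof of Theorem~\ref{thm} gives $A^T\cP+\cP A=-C^T\Lambda_*^-C\prec0$. Thus $A$ is Hurwitz.
\end{remark}

\begin{remark}
The supply matrices used in~\cite{P} have the form $W_{12}+\diag(\theta\epsilon_0I_m,0)$, and Corollary~\ref{ports} takes $\epsilon_0=\delta\kappa^2/\theta$. When all components are retained, every $\epsilon_0\ge0$ gives a live and realizable matrix. Indeed, its quadratic form is
\[
H[\chi]-\delta|\zeta-KE\chi|^2,\qquad H:=\delta E^T(K+K^2)E+\theta\epsilon_0I,
\]
and $H\succeq0$ by~\eqref{gap}. The form is therefore nonnegative on the $m$-dimensional subspace $\zeta=KE\chi$, which can replace $\mathcal L$ in the first paragraph of the Appendix. The matrix is nonsingular exactly when $H\succ0$, which is the condition on $\epsilon_0$ in the proof of \cite[Corollary~2]{P}.
\end{remark}

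\section{Example}\label{ex}

The term $z^TKE\chi$ in the proof of Corollary~\ref{ports} couples the retained inputs to the discarded outputs. It is absent from the proof of \cite[Corollary~4]{P}, and the following example shows that it cannot be neglected.

Let each $\Sigma_i$ be the scalar system $y_i=\eta_i$, with $\cV_i\equiv0$ and $s_i=2\eta_iy_i$. Assumptions~\ref{a1}--\ref{a3} hold, and one may take
\[
\mathbb S_i=\frac1{\sqrt2}\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad \Lambda^+=\Lambda^-=I_2.
\]
In Procedure~\ref{proc} choose $\delta=1$, $\theta=2$, $\Lambda_*^\pm=I_2$, $\Lambda_\bu=3I_2$ and $\cW=0$, the other choices being arbitrary. Then $\bu=0$, so $y_i=-\omega_i=\chi_i/2$. Theorem~\ref{thm} gives
\[
s_{12}=4(\chi_1y_1+\chi_2y_2)-|\zeta|^2.
\]
Retain only $\chi_1$ and $\omega_1$. Deleting the other rows and columns of $W_{12}+\diag(\theta\epsilon_0I_2,0)$ leaves the rate $2\epsilon_0\chi_1^2-\omega_1^2$, which equals $(2\epsilon_0-\tfrac14)\chi_1^2$ along trajectories. The rule for $\epsilon_0$ in the proof of \cite[Corollary~4]{P} allows any positive value here. However, if $\epsilon_0<1/8$ and $\chi_1\equiv1$, the integral of this rate tends to $-\infty$, which is incompatible with a nonnegative storage. The statement of that corollary remains true, because it allows $\epsilon_0$ to be chosen anew. Corollary~\ref{ports} supplies a valid choice: here $\kappa=2$, and the resulting rate is $4\chi_1^2-\omega_1^2$.

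\section{Conclusions}\label{concl}

For subsystems with live and realizable quadratic supply rates, Polushin's interconnection theorem follows from one sign test and one estimate of the derivative of the controller's storage. The sign test justifies the construction of the controller and also returns the interconnection to the class of its subsystems. With the shift $\delta\kappa^2$, this holds at once for all selections of inputs and outputs, the unused inputs being set to zero.

\section*{Appendix: Proof of Lemma~\ref{sign}}

Let $M$ have $r$ negative eigenvalues. Let $N$ consist of the last $r$ columns of an ordered eigenbasis, and let $Z\in\R^{l\times r}$ consist of the last $l$ rows of $N$. The form $M[\cdot]$ is negative definite on the range of $N$ and nonnegative on its orthogonal complement. It is also nonnegative on the $k$-dimensional subspace $\mathcal L:=\R^k\times\{0\}$. Hence $\mathcal L$ meets the range of $N$ only at zero, and $r\le l$. If $Z^Tb=0$, then $(0,b)$ is orthogonal to the range of $N$, so $M_{22}[b]\ge0$ and $b=0$. Thus $Z$ has rank $l$. It follows that $r=l$ and that $Z$ is invertible, which are liveness and realizability.

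If $M(a,b)=0$, then $0=(a,-b)^TM(a,b)=M_{11}[a]-M_{22}[b]$. This forces $b=0$ and $M_{11}[a]=0$, and then the second block row gives $M_{21}a=0$. Either additional hypothesis yields $a=0$. \qed

\end{document}
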